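# Reaching a wide intersection of convex sets in logarithmically many non-monotone projection steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $r$ closed convex sets in $\mathbb R^m$ be accessible only through their projections. Suppose that the part of their intersection within distance $R$ of the starting point has width at least $w$, where $w\le R$ are known, and put $\omega=R/w$. We give a randomized parallel method that, with probability $1-\delta$, reaches an interior point of the intersection in $O(\sqrt r\,\omega\log(m\omega/\delta))$ iterations, each with $O(\omega^8)$ projections per set. A second method needs only four projections per set in each of its $O(\sqrt r\,\omega\log^3(2m\omega))$ iterations. In contrast, already for two polyhedra and $\omega=8$, a method that projects only Fejér-monotone iterates needs $m$ iterations even if it is randomized, and a deterministic method needs about $m/2$ projections. For fixed $r\ge2$ and $\delta$, and for $\omega\ge8$, $m\ge\omega^{12}$, the order $\omega\log m$ is optimal among all methods that use at most $e^{\sqrt m/8}$ projections.

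*Mathematics Subject Classification:* 65B99, 90C25, 52A20.
*Key words and phrases:* projections onto convex sets, finite termination, Fejér monotonicity, width, oracle complexity.

## 1. Introduction

Let $C_1,\dots,C_r$ be closed convex subsets of $\mathbb R^m$ with nonempty intersection $C^*$, and let $P_j$ be the projection onto $C_j$. The convex feasibility problem asks for a point of $C^*$. The method of projections onto convex sets looks for one by means of the $P_j$ alone; see [3] for a survey. Its usual versions are Fejér monotone:
$$|x_{k+1}-c|\le|x_k-c|\qquad\text{for all }c\in C^*.\tag{1}$$

Crombez [7] (see also [8], [9]) suggested that (1) is itself a cause of slow convergence, and he proposed an algorithm that may violate it. His first experiment counts the iterations needed to arrive *in* the intersection of twelve disks. Pure projections arrived at once from two of eight starting points, and had not arrived after 50 iterations from the other six. The non-monotone algorithm arrived from all eight. He proved its convergence, but not that anything is gained by giving up (1). We show that, for this count, the gain can be exponential.

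As an example, write $x=(\xi_1,\dots,\xi_m)$, put $\xi_0=1$, and take
$$C_1=\{x:\xi_i\ge\tfrac12\xi_{i-1}\text{ for odd }i\},\qquad C_2=\{x:\xi_i\ge\tfrac12\xi_{i-1}\text{ for even }i\}.\tag{2}$$
Starting from the origin, each projection makes at most one more coordinate nonzero, whereas a point of $C^*$ has $m$ positive coordinates. Yet the intersection is not narrow: its part within distance $R=\sqrt8$ of the origin has width at least $R/8$ in every direction (Lemma 8). Our first algorithm enters it after $O(\log m)$ projections.

In general, let $x_0$ be the starting point, and let $B(x,R)$ denote a closed ball. Our only assumption is that, for given numbers $0<w\le R$,
$$K\equiv C^*\cap B(x_0,R)\quad\text{has width at least $w$ in every direction.}\tag{3}$$
Equivalently, $B(0,w)\subset K-K$. We put $\omega=R/w$. Condition (3) holds for some $R,w$ exactly when $C^*$ has an interior point. It holds with $\omega=2$ when $C^*$ contains a translate of a self-dual cone, such as an orthant, with vertex in $B(x_0,R/2)$.

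A *method* knows $m,r,x_0,R,w$. In each *iteration* it chooses finitely many pairs $(z,j)$ and receives the points $P_jz$. The choice may depend measurably on earlier answers and on random numbers. At the end it outputs a point. We call the method *monotone* if, for each problem satisfying (3), with probability one every point $z$ that it projects or outputs satisfies
$$|z-c|\le|x_0-c|\qquad\text{for all }c\in C^*.\tag{4}$$
This includes all methods that project and output only the terms of a sequence satisfying (1), such as pure projections and the extrapolated method of Pierra [19].

Earlier bounds for exact termination depend on the radius $\rho$ of a ball contained in $K$. With $\kappa=R/\rho$, over-projecting by a fixed amount terminates within $O(\kappa^2)$ correction steps, by the perceptron argument [18], [21]. Cutting-plane methods need $O(m\log(2\kappa))$ steps [16]. Other finitely convergent schemes are studied in [5], [6], [11], [12]. For linear inequalities with access to the matrix, the exponent of $\kappa$ can be lowered; see [23] and [13]. For general convex sets given by their projections, we know of no better published bounds than the first two. Both are at least of order $m$ for (2), where $\kappa\ge\sqrt m$.

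Our results are as follows.

* Under (3), Algorithm I finds an interior point of $C^*$ with probability at least $1-\delta$ in $O(\sqrt r\,\omega\log(m\omega/\delta))$ iterations, with $O(\omega^8)$ projections per set in each. Algorithm II does so with probability at least $1-1/(48m\omega)$ in $O(\sqrt r\,\omega\log^3(2m\omega))$ iterations, with four projections per set in each (Theorem 1).
* For $r=2$ and $\omega\ge8$, monotone methods need $m$ iterations, and deterministic methods need more than $m/2-1$ projections. If also $m\ge\omega^{12}$, every method that uses at most $e^{\sqrt m/8}$ projections needs order $\omega\log m$ iterations (Theorem 2).

One may always take $w=\rho$. So, for fixed $r$ and up to logarithms, $\kappa^2$ is replaced by a quantity that is at most $\kappa$ and can be as small as a constant times $\kappa/\sqrt m$.

We keep the device of [7]: in Pierra's product space, we project a point that has been moved off the diagonal. Our displacement is random and is held fixed for a while. The iteration then looks for a point $y$ with $y\pm g\in K$, where $g$ is a random vector. By a theorem of Ewald, Larman and Rogers [10], the directions of segments in the boundary of $K$ form a null set, so such a point $y$ is almost surely interior. That theorem says nothing about the depth of $y$, which we need because $y$ is only computed approximately. The main work is to obtain a usable depth from logarithmically many segments, and Lemmas 5 and 7 do this in two different ways.

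Section 2 contains the algorithms and the facts needed to define them, and Section 3 proves their termination. Section 4 derives the lower bounds from examples of type (2).

## 2. Description of the algorithms

Put $C_0=B(x_0,R)$, whose projection $P_0$ is explicit, so that $K=\bigcap_{j=0}^rC_j$. The distance from $x$ to a set $C$ is denoted by $d(x,C)$. We begin with an error bound in terms of the width. Deriving such bounds from decompositions of normal vectors is standard; see [4].

**Lemma 1.** *Let $D_1,\dots,D_l$ be closed convex sets whose intersection $D$ lies in a ball of radius $R$ and has width at least $w'>0$. Then, for all $x\in\mathbb R^m$,*
$$d(x,D)\le\frac{4R}{w'}\Big(\sum_{i=1}^l d(x,D_i)^2\Big)^{1/2}.$$

*Proof.* Let $z$ be the projection of $x$ onto $D$, and put $v=x-z$. Since $D$ has an interior point, its normal cone at $z$ is the sum of the normal cones of the $D_i$ [22, Corollary 23.8.1]. So $v=\sum v_i$, with $v_i$ normal to $D_i$ at $z$.

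For $a,b\in D$ the numbers $\langle v_i,z-a\rangle$ and $\langle v_i,z-b\rangle$ are nonnegative. Hence, for any choice of signs,
$$\Big\langle\sum\pm v_i,\,a-b\Big\rangle\le\sum\langle v_i,2z-a-b\rangle=\langle v,2z-a-b\rangle\le4R|v|.$$
As $D-D\supset B(0,w')$, this gives $|\sum\pm v_i|\le4R|v|/w'$. Squaring and averaging over the signs, we get $\sum|v_i|^2\le(4R/w')^2|v|^2$. Finally,
$$|v|^2=\sum\langle v_i,x-z\rangle\le\sum|v_i|\,d(x,D_i),$$
and the Cauchy–Schwarz inequality gives the result. □

For vectors $g,g'$ put
$$D(g,g')=\{y:\ y\pm g\in K,\ y\pm g'\in K\}.$$

**Lemma 2.** *If $|g|,|g'|\le w/8$, then $D(g,g')$ is a subset of $K$ of width at least $w/2$.*

*Proof.* The inclusion follows from convexity. Since $8g,8g'\in K-K$, there are $c,c'\in K$ with $c\pm4g\in K$ and $c'\pm4g'\in K$. By convexity, $D(g,g')$ contains $\frac14c+\frac14c'+\frac12K$. □

Let $h$ run through the list $g,-g,g',-g'$, and define
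$$Ax=\frac1{4(r+1)}\sum_{j=0}^r\sum_hP_j(x+h),\qquad f(x)=\frac1{8(r+1)}\sum_{j=0}^r\sum_hd(x+h,C_j)^2.$$
The function $f$ is convex and vanishes exactly on $D(g,g')$. Its gradient is $1$-Lipschitz, and it equals $x-Ax$ because the four displacements sum to zero.

To compare with [7], list each set four times. Let $\mathcal F$ be the product of these sets, $\mathcal D$ the diagonal of the product space, and $X=(x,\dots,x)$. The point $Z$ with components $x+h$ satisfies $P_{\mathcal D}Z=X$, and $Ax-x$ corresponds to Crombez's direction $P_{\mathcal D}(P_{\mathcal F}Z)-X$.

We follow this direction with Nesterov's acceleration [17], in the form of [1], and with restarts as in [15]. Put $n=\lceil64\omega\sqrt{r+1}\,\rceil$ and $\theta_i=2/(i+1)$. A *pass* from $x$ starts with $a_0=b_0=x$, computes
$$\begin{aligned}c_i&=(1-\theta_i)a_{i-1}+\theta_ib_{i-1},\\ b_i&=b_{i-1}+\tfrac i2(Ac_i-c_i),\\ a_i&=(1-\theta_i)a_{i-1}+\theta_ib_i\end{aligned}$$
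for $i=1,\dots,n$, and returns $a_n$. Let $S_J(x;g,g')$ be the result of $J$ consecutive passes. It costs $Jn$ iterations.

**Lemma 3.** *Let $|g|,|g'|\le w/8$, $D=D(g,g')$ and $y=S_J(x;g,g')$. Then*
$$d(y,D)\le2^{-J}d(x,D),\qquad|y-x|\le2\,d(x,D).$$

*Proof.* Consider one pass, and let $z\in D$. We have
$$a_i-c_i=\theta_i(b_i-b_{i-1})=(1-\theta_i)(a_{i-1}-c_i)+\theta_i(z-c_i)+\theta_i(b_i-z).$$
Smoothness, convexity and $f(z)=0$ therefore give
$$f(a_i)\le(1-\theta_i)f(a_{i-1})+\theta_i\langle\nabla f(c_i),b_i-z\rangle+\tfrac12\theta_i^2|b_i-b_{i-1}|^2.$$
Multiply by $\Gamma_i=i(i+1)/4$. Since $\Gamma_i(1-\theta_i)=\Gamma_{i-1}$, $\Gamma_i\theta_i=i/2$ and $\Gamma_i\theta_i^2\le1$, we obtain
$$\Gamma_if(a_i)+\tfrac12|b_i-z|^2\le\Gamma_{i-1}f(a_{i-1})+\tfrac12|b_{i-1}-z|^2.\tag{5}$$
Thus $f(a_n)\le2d(x,D)^2/n^2$. By Lemmas 1 and 2, applied to the sets $C_j-h$,
$$d(a_n,D)\le8\omega\sqrt{8(r+1)f(a_n)}\le\frac{32\omega\sqrt{r+1}}n\,d(x,D)\le\tfrac12d(x,D).$$
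This proves the first inequality.

By (5), also $|b_i-z|\le|x-z|$ for all $i$. Since $a_n$ is a convex combination of the $b_i$, a pass does not increase the distance to $z$. Hence $|y-z|\le|x-z|$. Taking for $z$ the point of $D$ nearest to $x$ gives the second inequality. □

**Algorithm I**

Let $0<\delta\le\frac12$. Put
$$\Lambda=60\omega,\qquad s=\Lambda^{-2},\qquad p=\lceil\Lambda^8\rceil,\qquad J=\lceil4\log_2\Lambda\rceil,\qquad\sigma_t=\frac{w\,s^t}{8\sqrt m}.$$
Let $T$ be the least integer with $\Lambda^T\ge18\omega\sqrt{m/\delta}$. For $t=0,\dots,T-1$:

(i) draw new independent vectors $\varepsilon_1,\dots,\varepsilon_p$ uniformly from $\{-1,1\}^m$;

(ii) compute in parallel the points $S_J(x_t;\sigma_t\varepsilon_i,\sigma_t\varepsilon_i)$, $i=1,\dots,p$, and let $x_{t+1}$ be their mean.

Output $x_T$. □

**Algorithm II**

Put $Q=48m\omega$, $L=\lceil2\log_2Q\rceil$ and $J'=\lceil(L+4)\log_2Q\rceil+1$. For $t=1,\dots,L$:

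(i) draw new independent vectors $g_t,g_t'$ uniformly from $B(0,w/8)$;

(ii) compute $z_t=S_{J'}(x_0;g_t,g_t')$.

Output the mean of $z_1,\dots,z_L$. □

## 3. Termination of the algorithms

For a unit vector $v$ define the affine function
$$\ell_v(x)=\max_{z\in K}\langle v,z\rangle-\langle v,x\rangle.$$
For $\tau\ge0$, we have $B(x,\tau)\subset K$ if and only if $\ell_v(x)\ge\tau$ for all $v$. The two algorithms achieve this for different reasons, so we treat them separately.

### A. Properties corresponding to Algorithm I

For a scalar or vector function $u$ on $\{-1,1\}^m$, write $\|u\|_2=(\mathbb E|u(\varepsilon)|^2)^{1/2}$, with $\varepsilon$ uniform. We measure progress by
$$\varphi(x,\sigma)=\big\|d(x+\sigma\varepsilon,K)\big\|_2.$$

**Lemma 4.** *If $\sigma>0$ and $\varphi(x,\sigma)\le\sigma/2$, then $B(x,\sigma/5)\subset K$.*

*Proof.* Otherwise $\ell_v(x)<\sigma/5$ for some $v$, and then
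$$d(x+\sigma\varepsilon,K)+\sigma/5\ge\sigma\max\{\langle v,\varepsilon\rangle,0\}.$$
The variable $\langle v,\varepsilon\rangle$ is symmetric with variance $1$. Hence $\varphi(x,\sigma)\ge\sigma(1/\sqrt2-1/5)>\sigma/2$. □

The next lemma shows that, when the displacement shrinks by the factor $s$, the quantity $\varphi$ shrinks like $s^2$. Its proof uses the noise operator to separate linear terms from higher ones, an idea familiar from the theory of $K$-convexity [20].

**Lemma 5.** *Fix $x\in\mathbb R^m$ and $0<\sigma\le w/(8\sqrt m)$. Put $y(\varepsilon)=S_J(x;\sigma\varepsilon,\sigma\varepsilon)$, and let $x'$ be the mean of $y$ at $p$ independent uniform sign vectors. Then*
$$\big(\mathbb E\,\varphi(x',s\sigma)^2\big)^{1/2}\le\Lambda s^2\varphi(x,\sigma).$$

*Proof.* Write $\varphi=\varphi(x,\sigma)$ and $\bar y=\mathbb Ey(\varepsilon)$. Let $\Delta(\varepsilon)$ be the distance from $x$ to $D(\sigma\varepsilon,\sigma\varepsilon)$. Lemmas 1 and 2, now applied to the two sets $K\pm\sigma\varepsilon$, give
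$$\|\Delta\|_2\le8\sqrt2\,\omega\varphi\le12\omega\varphi.$$
By Lemma 3 there is a function $b$ such that $u(\varepsilon)=y(\varepsilon)+\sigma\varepsilon+b(\varepsilon)$ takes its values in $K$, and
$$\|b\|_2\le2^{-J}\|\Delta\|_2\le12\omega s^2\varphi,\qquad\|y-\bar y\|_2\le\|y-x\|_2\le24\omega\varphi.\tag{6}$$

Let $\zeta$ be a vector of independent signs of mean $s$, and put $(\mathcal Nu)(\varepsilon)=\mathbb E_\zeta\,u(\varepsilon\zeta)$, the product being taken coordinatewise. The operator $\mathcal N$ multiplies a product of $k$ distinct coordinates of $\varepsilon$ by $s^k$. These products form an orthonormal basis, so $\|\mathcal Nb\|_2\le\|b\|_2$.

The operator $A$ does not change when $\varepsilon$ is replaced by $-\varepsilon$. Therefore $y$ is an even function, and the expansion of $y-\bar y$ contains only products with $k\ge2$. It follows that
$$\|\mathcal Ny-\bar y\|_2\le s^2\|y-\bar y\|_2.\tag{7}$$

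Since $K$ is convex, the function $\mathcal Nu=\mathcal Ny+s\sigma\varepsilon+\mathcal Nb$ also takes its values in $K$. Hence
$$d(x'+s\sigma\varepsilon,K)\le|x'-\bar y|+|(\mathcal Ny)(\varepsilon)-\bar y|+|(\mathcal Nb)(\varepsilon)|.$$
Moreover, $(\mathbb E|x'-\bar y|^2)^{1/2}=p^{-1/2}\|y-\bar y\|_2\le s^2\|y-\bar y\|_2$. Taking root mean squares and using (6) and (7), we get the bound $(24+24+12)\,\omega s^2\varphi$. □

### B. Properties corresponding to Algorithm II

For a set $W$ of unit vectors define the seminorm $\|x\|_W=\sup_{v\in W}|\langle v,x\rangle|$, with $\|x\|_\emptyset=0$. A *$(W,\alpha)$-net* is a finite subset of $C_0$ that has a point within $\|\cdot\|_W$-distance $\alpha$ of each point of $C_0$. The following is an elementary form of the known relation between small-ball probabilities and covering numbers [14].

**Lemma 6.** *Let $g$ be uniform in $B(0,w/8)$, and suppose that $q=\Pr(\|g\|_W\le\tau)>0$. Then there is a $(W,16m\omega\tau)$-net with at most $3/q$ points.*

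*Proof.* Put $\sigma=w/8$ and $G=\{g\in B(0,\sigma):\|g\|_W\le\tau\}$. Suppose that $k$ points of $B(0,\sigma/m)$ have mutual $\|\cdot\|_W$-distances greater than $2\tau$. The translates of $G$ by these points are disjoint and lie in $B(0,(1+1/m)\sigma)$. Comparing volumes gives $kq\le(1+1/m)^m\le3$.

A maximal such family is within $2\tau$ of every point of $B(0,\sigma/m)$. Dilate it by $mR/\sigma=8m\omega$ and translate it by $x_0$. □

**Lemma 7.** *Let $g_t,g_t'$ be as in Algorithm II, and let $y_t\in D(g_t,g_t')$ be any measurable function of $(g_t,g_t')$. With probability at least $1-1/Q$, the mean $\bar y$ of $y_1,\dots,y_L$ satisfies $B(\bar y,RQ^{-L-4})\subset K$.*

*Proof.* Put $\alpha_t=RQ^{t-L-4}$. Let $W_0$ be the unit sphere, and define
$$W_t=\{v\in W_{t-1}:\ell_v(y_t)\le\alpha_t\}.$$
Let $\nu_t$ be the least size of a $(W_t,\alpha_{t+1})$-net. We claim that, given the first $t-1$ pairs of random vectors,
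$$\nu_t\le3Q\sqrt{\nu_{t-1}}\tag{8}$$
holds with probability at least $1-Q^{-2}$.

Fix those pairs and a $(W_{t-1},\alpha_t)$-net $Y$ of size $\nu_{t-1}$. For $y\in Y$ put
$$W^y=\{v\in W_{t-1}:\ell_v(y)\le2\alpha_t\},\qquad q_y=\Pr(\|g\|_{W^y}\le3\alpha_t).$$
These do not depend on $g_t,g_t'$. Call $y$ *selected* if $\|g_t\|_{W^y}$ and $\|g_t'\|_{W^y}$ are both at most $3\alpha_t$. This has probability $q_y^2$. By a union bound, with probability at least $1-Q^{-2}$ every selected point satisfies $q_y^2>Q^{-2}/\nu_{t-1}$. Assume that this is so.

Choose $y\in Y$ with $\|y-y_t\|_{W_{t-1}}\le\alpha_t$. Then $W_t\subset W^y$, and $\ell_v(y_t)\le3\alpha_t$ for all $v\in W^y$. Since $y_t\pm g_t\in K$, we have $|\langle v,g_t\rangle|\le\ell_v(y_t)$, and the same holds for $g_t'$. So $y$ is selected. As $16m\omega\cdot3\alpha_t=\alpha_{t+1}$, Lemma 6 provides a $(W^y,\alpha_{t+1})$-net with at most $3Q\sqrt{\nu_{t-1}}$ points. It is also a $(W_t,\alpha_{t+1})$-net, which proves the claim.

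Since $L\le Q$, inequality (8) holds for all $t\le L$ with probability at least $1-1/Q$. It can be written as $\nu_t/(9Q^2)\le(\nu_{t-1}/(9Q^2))^{1/2}$, so that
$$\nu_L\le9Q^2\,\nu_0^{\,2^{-L}}.$$
The usual volume bound for Euclidean nets gives $\nu_0\le(1+2R/\alpha_1)^m\le Q^{m(L+4)}$. Using $Q\ge48m$, we find
$$\ln\nu_0\le\frac Q{48}(2\log_2Q+5)\ln Q\le Q^2\le2^L.$$
Hence $\nu_L\le27Q^2<Q^3$.

If $W_L$ contained a vector $v$, the diameter of $C_0$ parallel to $v$ would already require $R/\alpha_{L+1}=Q^3$ net points. So $W_L$ is empty, and every unit vector $v$ has $\ell_v(y_t)>\alpha_1$ for some $t$. All the $\ell_v(y_t)$ are nonnegative, and therefore $\ell_v(\bar y)\ge\alpha_1/L\ge RQ^{-L-4}$. □

Parts A and B lead to our main result.

**Theorem 1.** *Let $C_1,\dots,C_r\subset\mathbb R^m$ be closed convex sets satisfying (3). The following hold, with absolute constants.*

(i) *Algorithm I takes $O(\sqrt r\,\omega\log(m\omega/\delta))$ iterations, each with $O(\omega^8)$ projections per set. With probability at least $1-\delta$, its output is the centre of a ball in $C^*$ whose radius is at least a constant times $\delta w\,\omega^{-4}m^{-3/2}$.*

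(ii) *Algorithm II takes $O(\sqrt r\,\omega\log^3(2m\omega))$ iterations, each with four projections per set. With probability at least $1-1/(48m\omega)$, its output is an interior point of $C^*$.*

*Proof.* (i) Put $\psi_t=\sigma_t^{-1}(\mathbb E\,\varphi(x_t,\sigma_t)^2)^{1/2}$. Then $\psi_0\le(R+w/8)/\sigma_0\le9\omega\sqrt m$. Lemma 5, applied conditionally on $x_t$, gives
$$\psi_{t+1}\le\Lambda s\,\psi_t=\psi_t/\Lambda.$$
Hence $\psi_T\le\sqrt\delta/2$. By Markov's inequality and Lemma 4, $B(x_T,\sigma_T/5)\subset K$ with probability at least $1-\delta$.

The choice of $T$ gives $\Lambda^T\le1080\,\omega^2\sqrt{m/\delta}$. This yields the stated bound for $\sigma_T=w\Lambda^{-2T}/(8\sqrt m)$. It also bounds the number of iterations, which is $TJn\le5n\log_2\Lambda^T$. Each iteration uses $2p$ projections per set.

(ii) Let $y_t$ be the point of $D(g_t,g_t')$ nearest to $z_t$. By Lemma 3,
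$$|z_t-y_t|\le2^{-J'}R\le\tfrac12RQ^{-L-4}.$$
The output is within the same distance of $\bar y$, and Lemma 7 applies. The number of iterations is $LJ'n$. □

## 4. Examples and concluding remarks

We now compare Theorem 1 with what other methods can achieve. The technique of hiding a chain of coordinates goes back to [16]. Its use with odd and even links, small offsets and a random rotation follows [25].

Let $\omega\ge8$. After a translation and a dilation we may suppose that $x_0=0$, $R=\sqrt\omega$ and $w=1/\sqrt\omega$. Put $\beta=1-4/\omega$. Take an orthonormal basis $u_1,\dots,u_m$, write $\xi_i=\langle u_i,x\rangle$, and put $\xi_0=1$. Let $\eta\ge0$, and let $\Omega$ be either $\mathbb R^m$ or $B(0,R)$. For $0\le N\le m$, the *chain of length $N$* is the pair of sets
$$C_j^{N}=\{x\in\Omega:\ \xi_i\ge\beta\xi_{i-1}-\eta\ \text{ for }1\le i\le N,\ i\equiv j\ (\mathrm{mod}\ 2)\},\qquad j=1,2.$$
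For $N\ge1$, every point of their intersection satisfies
$$\xi_N\ge\beta^N-\eta\omega/4.\tag{9}$$

**Lemma 8.** *Every chain satisfies (3).*

*Proof.* We use coordinates with respect to the $u_i$. Let $(Mx)_i=\xi_i-\beta\xi_{i-1}$ for $2\le i\le N$, and $(Mx)_i=\xi_i$ otherwise. Then $\|M-I\|\le\beta$, so $\|M\|\le2$ and $\|M^{-1}\|\le\omega/4$.

The point $a=\sum_{i\le N}\beta^iu_i$ has $|a|^2\le1/(1-\beta)=R^2/4$. For every vector $b$ with nonnegative coordinates, $a+M^{-1}b$ satisfies the inequalities of the chain.

Given $|g|\le w$, let $b^+$ and $b^-$ be the positive and negative parts of $Mg$. Then $|M^{-1}b^\pm|\le\omega w/2=R/2$. So the points $a+M^{-1}b^\pm$ lie in $K$, and their difference is $g$. □

In the *simulated run* of a method, each request $(z,j)$ made in iteration $k$ is answered by the projection of $z$ onto $C_j^k$. The *level* of this answer is the number $l\in\{k-1,k\}$ with $l\equiv j\pmod2$. Fix the random numbers of the method. By induction, the requests of iteration $k$ depend only on $u_1,\dots,u_{k-1}$, and an answer of level $l$ depends only on $u_1,\dots,u_l$.

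**Lemma 9.** *Let $k\le N$. Suppose that each answer $y$ in the first $k$ simulated iterations, of level $l$ say, satisfies*
$$|\langle u_i,y\rangle|\le\eta/2\qquad(l<i\le N).\tag{10}$$
*Then these iterations coincide with those of the actual run on the chain of length $N$.*

*Proof.* The answer $y$ is a projection onto $C_j^l$, and $C_j^l\supset C_j^N$. The additional inequalities of $C_j^N$ have index $i\ge l+2$, so $y$ satisfies them by (10). Hence $y$ is also the projection onto $C_j^N$. □

**Theorem 2.** *Let $r=2$ and $\omega\ge8$, and consider problems satisfying (3).*

(i) *There are two polyhedra for which every monotone method, stopped after fewer than $m$ iterations, outputs a point outside $C^*$ with probability one.*

(ii) *For every deterministic method that uses at most $m/2-1$ projections, there are two polyhedra for which its output is outside $C^*$.*

(iii) *Let $m\ge\omega^{12}$. For every method that uses fewer than $\lfloor\frac\omega{64}\log_2m\rfloor$ iterations and at most $e^{\sqrt m/8}$ projections, there is a problem for which its output lies in $C^*$ with probability at most $1/m$.*

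*Proof.* (i) Take $\Omega=\mathbb R^m$, $\eta=0$ and the standard basis, and put $E_k=\operatorname{span}(u_1,\dots,u_k)$. Fix random numbers for which (4) holds on all the chains of lengths $0,\dots,m$. By Lemma 8, this excludes only a null set. We show by induction on $k<m$ that whatever the method requests or outputs after $k$ simulated iterations lies in $E_k$.

Suppose that this is true for all smaller values of $k$. The set $C_j^l$ is invariant under translations by $E_l^\perp$, so every answer of level $l$ given so far lies in $E_l$. Thus (10) holds, and by Lemma 9 the first $k$ iterations are those of the actual run on the chain of length $k$. The intersection of that chain is invariant under translations by $E_k^\perp$. Condition (4) says that $|z|^2\le2\langle z,c\rangle$ for all $c$ in this intersection, and this forces $z\in E_k$.

By Lemma 9 again, the simulated run is also the actual run on the chain of length $m$. Its output has $\xi_m=0$, and so violates (9).

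(ii) Let $q\le m/2-1$ be the allowed number of projections, so that there are at most $q$ iterations. Take $\Omega=\mathbb R^m$, $\eta=0$ and $N=q+1$. Choose the $u_i$ successively, each orthogonal to its predecessors and to all answers of level less than $i$. Choose $u_N$ orthogonal to the output as well. At most $2q+1<m$ conditions are imposed on each vector, so this is possible. Lemma 9 applies, and the output violates (9).

(iii) Take $\Omega=B(0,R)$, $N=\lfloor\frac\omega{64}\log_2m\rfloor\le m/2$, $\eta=2\beta^N/\omega$, and a uniformly random orthonormal basis. By (9), each point of $C^*$ has $\xi_N\ge\beta^N/2>\eta/2$. Since $\beta^{\omega/4}\ge\frac14$, we have $\beta^N\ge m^{-1/8}$, and hence
$$\frac\eta{2R}=\beta^N\omega^{-3/2}\ge m^{-1/4}.$$

A uniform unit vector $u$ in dimension $d$ satisfies $\Pr(|\langle u,y\rangle|>t|y|)\le2e^{-dt^2/2}$ for fixed $y$ [2, Lemma 2.2]. Given $u_1,\dots,u_l$ with $l<N$, each later $u_i$ is a uniform unit vector in a space of dimension at least $m/2$. All answers have norm at most $R$. So each inequality in (10) fails with conditional probability at most $2e^{-\sqrt m/4}$.

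The simulated output depends only on $u_1,\dots,u_{N-1}$. The same bound therefore holds for the probability that it lies in $\Omega$ and has $\xi_N>\eta/2$. By Lemma 9 and a union bound, the method succeeds with probability at most
$$2N\big(e^{\sqrt m/8}+1\big)e^{-\sqrt m/4}\le2m\,e^{-\sqrt m/8}\le1/m,$$
since $m\ge8^{12}$. Some fixed basis satisfies the same bound. □

Adding copies of $\mathbb R^m$ extends Theorem 2 to all $r\ge2$. Thus, for fixed $r$ and $\delta$ and in the range of (iii), Algorithm I has the optimal number of iterations up to a constant factor. In the same range, Algorithm II has the optimal total number of projections up to a factor $O(\log^2m)$.

The order of (ii) is also sharp for fixed $r$ and $\omega$. By Steinhagen's theorem [24], $K$ contains a ball $B(c,\rho)$ with $\rho=w/(2\sqrt{m+1})$. If $x\notin C_j$, a step of length $\rho$ in the direction $P_jx-x$ lowers $|x-c|^2$ by at least $\rho^2$. So at most $4(m+1)\omega^2$ such steps can occur.

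Table 1 gives the worst-case number of projections needed to reach $C^*$ with probability $\frac12$, for fixed $r\ge2$ and fixed $\omega\ge8$, as $m\to\infty$.

| Methods | Number of projections |
|---|---|
| monotone, possibly randomized | at least $m$ |
| deterministic, possibly non-monotone | $\Theta(m)$ |
| unrestricted | $\Theta(\log m)$ |

*Table 1.*

So interrupting the monotone behaviour, as proposed in [7], gives an exponential gain on wide intersections, and the interruptions have to be random to achieve it.

The gap concerns exact membership. For approximate solutions, Lemma 3 with $g=g'=0$ already gives a rate independent of the dimension. Part (i) of Theorem 2 uses unbounded sets, and it imposes (4) on all projected points, not merely on a designated sequence of iterates. The constants in our algorithms are large, and we make no claim about their numerical performance. We do not know whether the factor $\sqrt r$ is needed, or whether $O(\omega\log(2m\omega))$ projections in total suffice for two sets.

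## References

[1] A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, *SIAM J. Optim.* **16** (2006), 697–725.

[2] K. Ball, An elementary introduction to modern convex geometry, Flavors of Geometry, *Cambridge University Press*, 1997, 1–58.

[3] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Review* **38** (1996), 367–426.

[4] H. H. Bauschke, J. M. Borwein and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, *Math. Programming* **86** (1999), 135–160.

[5] H. H. Bauschke, M. N. Dao, D. Noll and H. M. Phan, On Slater's condition and finite convergence of the Douglas–Rachford algorithm, arXiv:1504.06969.

[6] R. Behling, Y. Bello-Cruz, A. Iusem, D. Liu and L.-R. Santos, A finitely convergent circumcenter method for the convex feasibility problem, arXiv:2308.09849.

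[7] G. Crombez, Improving the speed of convergence in the method of projections onto convex sets, *Publ. Math. Debrecen* **58** (2001), 29–48.

[8] G. Crombez, Non-monotoneous parallel iteration for solving convex feasibility problems, *Kybernetika* **39** (2003), 547–560.

[9] G. Crombez, A sequential iteration algorithm with non-monotoneous behaviour in the method of projections onto convex sets, *Czechoslovak Math. J.* **56** (2006), 491–506.

[10] G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* **17** (1970), 1–20.

[11] V. Guigues, R. Behling and A. W. Henarejos, Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination, arXiv:2610.13713.

[12] V. I. Kolobov, S. Reich and R. Zalas, Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems, arXiv:1905.05660.

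[13] G. Kornowski and O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990.

[14] J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, *J. Funct. Anal.* **116** (1993), 133–157.

[15] I. Necoara, Yu. Nesterov and F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, *Math. Programming* **175** (2019), 69–107.

[16] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, *Wiley*, 1983.

[17] Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* **27** (1983), 372–376.

[18] A. B. J. Novikoff, On convergence proofs on perceptrons, *Proc. Sympos. Math. Theory of Automata* **12** (1962), 615–622.

[19] G. Pierra, Decomposition through formalization in a product space, *Math. Programming* **28** (1984), 96–115.

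[20] G. Pisier, Holomorphic semi-groups and the geometry of Banach spaces, *Ann. of Math.* **115** (1982), 375–392.

[21] B. T. Polyak, Random algorithms for solving convex inequalities, Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, *Elsevier*, 2001, 409–422.

[22] R. T. Rockafellar, Convex Analysis, *Princeton University Press*, 1970.

[23] N. Soheili and J. Peña, A smooth perceptron algorithm, *SIAM J. Optim.* **22** (2012), 728–737.

[24] P. Steinhagen, Über die größte Kugel in einer konvexen Punktmenge, *Abh. Math. Sem. Univ. Hamburg* **1** (1922), 15–26.

[25] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems* **29** (2016).
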